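# Interacting Projects and the Gittins Index

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Suppose that the projects of a discounted bandit share a finite Markov environment, which each of them can move and which may affect rewards, discounting and availability. We find necessary and sufficient conditions on the environment for the index rule to be optimal for all projects and all retirement rewards. Whittle's product formula is then replaced by the multilinear extension of a set function. The functions which occur are exactly the non-negative, non-increasing supermodular ones equal to one on the empty set. If projects terminate at constant positive rates, subject to a hereditary constraint on the set terminated, the conditions hold just when the constraint is a matroid and the rates agree on each circuit. For equal rates the product becomes the multivariate Tutte polynomial.

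*Keywords*: BANDIT PROCESSES; GITTINS INDEX; WRITE-OFF POLICIES; COMMON SHOCKS; MATROIDS; TUTTE POLYNOMIAL

## 1. INTRODUCTION

Whittle (1980) proved the index theorem of Gittins and Jones (1974) by offering the operator of $N$ projects a reward $M$ for retiring. If $F$ is the optimal return from all the projects, and $\phi_i$ that from project $i$ alone, he found that

$$\frac{\partial F}{\partial M}=\prod_i\frac{\partial \phi_i}{\partial M}. \tag{1}$$

Two observations led him to this formula. Each project is written off on its own merits, and the distribution of the time taken to write them all off does not depend on the order of work.

Neither observation obviously requires the projects to be unrelated. An accident in the trial of one drug may stop the trials of all drugs in its class; one project may use up a spare part on which others were relying. We therefore ask which interactions the index theorem can tolerate, and what then takes the place of the product (1).

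To pose the question, we let the projects interact through an arbitrary finite controlled Markov chain, the *environment*. The index of a project may depend on the state of the environment as well as on its own. We require, as in Whittle's theorem, that it depend neither on the other projects nor on $M$, and that the resulting rule be optimal whatever projects are supplied.

Theorem 1 characterizes the environments which meet this requirement. In each of them

$$\frac{\partial F}{\partial M}=\sum_S(-1)^{|S|}\,d_S\prod_{i\in S}\frac{1-\partial\phi_i/\partial M}{d_i}, \tag{2}$$

where $S$ runs over sets of available projects and the coefficients depend on the environment alone. Theorem 2 determines all the formulae that can arise in this way. Theorem 3 makes the conditions explicit when projects interact only by closing one another. Nested systems of common shocks, for example, always qualify. Theorem 4 is a counterpart for the index rule of the characterization of matroids by the greedy algorithm (Rado, 1957; Edmonds, 1971).

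Several sufficient conditions are known. Nash (1980) allowed idle projects to multiply the reward of the active one, and Wang (2023) treats conditionally independent projects. Bertsimas and Niño-Mora (1996) derive index policies for any system which obeys their generalized conservation laws. The closest result is that of Gupta *et al.* (2019), extending Singla (2018): in an undiscounted selection problem, an index policy is optimal under a matroid constraint. The sufficiency half of Theorem 4 is a discounted relative of theirs.

The converses known to us concern the discount sequence (Berry and Fristedt, 1985) or decisions within a project (Glazebrook, 1982), rather than interaction between projects. Our verification of (2) adapts Whittle's verification of (1).

## 2. PRELIMINARIES

A *project* is a Markov chain on a countable set, with state $x_i$ and bounded reward function $R_i$. It moves only when engaged. We write $E_i$ for expectation over one transition of $x_i$, and $S+i$ for $S\cup\{i\}$.

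The environment has an observed state $e$ in a finite set $\Omega$. Project $i$ is *open*, and may be engaged, when $e$ lies in a set $O_i$; otherwise it is *closed*. An engagement earns $w_i(e)R_i(x_i)$, where $w_i(e)>0$. It also moves the environment, independently of the move of $x_i$.

Let $B_i(e,e')$ be the probability of the move to $e'$, multiplied by the discount factor for that step. For $e\in O_i$ the row sums of $B_i$ are at most some $\beta<1$. For $e\notin O_i$ we put $w_i(e)=0$ and give $B_i$ the row of the identity matrix, so that a closed project is simply skipped. The environment consists of the data $(\Omega,O_i,w_i,B_i)$.

The maximal return $F(x,e,M)$, with retirement allowed, is the unique bounded solution of

$$F=\max\Big(M,\ \max_{i\text{ open}}L_iF\Big),\qquad L_iF=w_iR_i+B_iE_iF. \tag{3}$$

Let $\phi_i(x_i,e,M)$ be the corresponding return when only project $i$ may be engaged. Put

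$$\Delta_i=I-B_i,\qquad d_i=\Delta_i1,\qquad \rho_i=w_i/d_i\ \text{ on }O_i.$$

Thus $d_i$ is positive on $O_i$ and zero elsewhere. The gain $g_i=\phi_i-M$ vanishes off $O_i$, and on $O_i$ satisfies

$$g_i=\max(0,\ w_iR_i-Md_i+B_iE_ig_i). \tag{4}$$

It is a supremum of affine functions of $M$ with slopes in $[-1,0]$, and so is convex, non-increasing and Lipschitz. Derivatives in $M$ will be taken from the right.

The *index* is $M_i(x_i,e)=\inf\{M:g_i=0\}$. It is finite for an open project and $-\infty$ for a closed one. The *index rule* engages a project of greatest index if that index exceeds $M$, and retires otherwise. We call the environment *indexable* if this rule, with any resolution of ties, is optimal from every state, for every choice of projects and every real $M$.

There is no other candidate for the index. If one is to serve for all $M$ and all choices of the other projects, then by making those projects prohibitively costly we see that it must equal $M_i$.

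The conditions for indexability ask for functions $\sigma_i$ on $O_i$ with the following properties. Functions of $\sigma_i$ are taken to be zero off $O_i$.

**(C1)** If $j\ne i$, $B_j(e,e')>0$ and $e'\in O_i$, then $e\in O_i$ and $\sigma_i(e')=\sigma_i(e)$.

**(C2)** For each set $S$ of projects, $d_S=\big(\prod_{i\in S}\Delta_i\big)1$ does not depend on the order of the factors. Moreover $d_S\ge0$ when $|S|=2$.

**(C3)** The ratio $\rho_i$ is a function of $\sigma_i$. There is a non-negative matrix $\Gamma_i$, indexed by the values of $\sigma_i$, such that for every function $f$ and every $S$ containing $i$,

$$B_i[f(\sigma_i)\,d_S]=(\Gamma_if)(\sigma_i)\,d_S. \tag{5}$$

One may regard $\sigma_i$ as the part of the environment private to project $i$. By (C1), work elsewhere can close project $i$, but cannot open it or disturb its private part. Condition (C2) makes the expected discount independent of order when each project is tried once. By (C3), the private part evolves in the same way relative to each of the weights $d_S$.

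We shall often use a consequence of (C1). If $u$ vanishes off $O_i$ and $j\ne i$, then $\Delta_ju$ also vanishes off $O_i$, and

$$\Delta_j[f(\sigma_i)u]=f(\sigma_i)\Delta_ju. \tag{6}$$

## 3. THE CONSEQUENCES OF INDEXABILITY

In this section we assume the environment indexable and deduce (C1)–(C3). Only projects with finitely many states will be needed.

To *discard* a project is to give it a single state, with reward so negative that its index lies below every retirement reward under consideration. Projects not mentioned in an argument are discarded. A *single shot* pays $r$ at its first engagement and then enters such a state. By (4), its initial index when open is $r\rho_i(e)$.

*Lemma 1.* If $j\ne i$ and $B_j(e,e')>0$, then $M_i(x_i,e')\le M_i(x_i,e)$. If also $e'\in O_i$, then $e\in O_i$ and $\rho_i(e')=\rho_i(e)$.

*Proof.* We may suppose $j$ open at $e$, since otherwise $e'=e$. Suppose that $M_i(x_i,e)<M<M_i(x_i,e')$, and let $j$ be a single shot of index $M-\varepsilon$ at $e$. The index rule retires. But to engage $j$, and then use project $i$ optimally, gains at least

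$$-\varepsilon d_j(e)+B_j(e,e')g_i(x_i,e',M),$$

which is positive for small $\varepsilon$. This proves the inequality, which implies that a closed project cannot open. Applied to single shots with $r=1$ and $r=-1$, it gives the assertion about $\rho_i$. ■

Fix project $i$ and the value $M$. For a function $f$ on $\Omega$, let $W_if(x_i,e)$ be the expected discounted value of $f$ at write-off. That is, project $i$ alone is engaged until first $M_i\le M$, and paths on which this never happens contribute zero.

*Lemma 2.* If $j_1,\dots,j_k$ are distinct and differ from $i$, then

$$B_{j_1}\cdots B_{j_k}W_i1=W_iB_{j_1}\cdots B_{j_k}1, \tag{7}$$

and the common value is unchanged by permutation of $j_1,\dots,j_k$.

*Proof.* Fix the initial state. A project closed there stays closed, and its factor acts as the identity, so we may suppose $j_1,\dots,j_k$ open. Make each such $j$ a single shot, of initial index $m_j$. By Lemma 1 it keeps this index until it is used or closed.

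Choose $M'>M$ so that the function $M_i$ takes no value in $(M,M']$. Let the retirement reward $m$ vary in $(M,M')$, and each $m_j$ in $(M',\infty)$. Cut this region into cells by the finitely many hyperplanes on which some $m_j$ equals another, or equals a value of $M_i$.

Within a cell the index rule is one fixed policy. Hence $F$ is affine there, and the coefficient of $m$ is the expected discount factor at retirement. Now $F$ is continuous in these parameters, and none of the hyperplanes involves $m$. Adjacent cells therefore have the same coefficient of $m$, and so all cells do.

If the $m_j$ are large, and decrease along the list, the rule tries the single shots in order and then runs project $i$ to write-off. The coefficient is then the left-hand side of (7).

If instead the $m_j$ lie just above $M'$, the rule first runs $i$ to write-off and then tries the single shots. By Lemma 1 it never returns to $i$, and the coefficient is the right-hand side. Every ordering of the list arises from some cell. ■

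*Lemma 3.* Condition (C2) holds. Further, if $h=1-W_i1$ and $i\notin S$, then

$$(I-W_i)d_S=\Big(\prod_{j\in S}\Delta_j\Big)h. \tag{8}$$

*Proof.* Take $M=0$ and let $i$ be a single shot with $r=1$, so that $W_i=B_i$ at its initial state. Consider the product of the $B_j$ over a given set of projects, applied to $1$. By Lemma 2, all orderings with $i$ first or last give the same value. Any two projects can be placed first and last, so all orderings agree.

Expansion of $\prod(I-B_j)$ now shows that $d_S$ is independent of order. The same expansion, with (7) for a general project and general $M$, gives (8).

For the sign, note that $d_{\{i,j\}}$ vanishes unless both projects are open. In that case take $M=0$ and single shots of indices $m_i>m_j>0$. The optimal order $i,j$ earns $m_id_i+m_jB_id_j$. This exceeds the return from the reverse order by $(m_i-m_j)d_{\{i,j\}}$, which is therefore non-negative. ■

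*Lemma 4.* There are functions $\sigma_i$ for which (C1) and (C3) hold.

*Proof.* Fix $i$ and take $M=1$. To any finite project we may prefix a new state $*$, never revisited, which has reward $r$ and leads to a chosen distribution on the old states. By (4), for $e\in O_i$ we have $M_i(*,e)>1$ exactly when

$$r>b(e):=\frac{d_i(e)-B_iE_ig_i(*,e)}{w_i(e)}.$$

Call $b$, which does not involve $r$, a *break-even function*. Two states of $O_i$ are equivalent if every break-even function takes the same value at both. Let $\sigma_i(e)$ be the class of $e$.

On $O_i$ we have $h(*,e)=1\{r>b(e)\}\,h_0(e)$, where $h_0=d_i+B_iE_ih(*,\cdot)$ is positive and free of $r$. Off $O_i$ we have $h=0$. The case $S=\{j\}$ of (8) reads

$$B_jh=h-(I-W_i)d_j.$$

At $(*,e)$, with $e\in O_i$, the right-hand side depends on $r$ only through $1\{r>b(e)\}$. The left-hand side has an upward jump at $r=b(e')$ for every $e'\in O_i$ with $B_j(e,e')>0$. Hence $b(e')=b(e)$ for all such $e'$. With Lemma 1, this proves (C1).

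Prefixing a discarded project gives $b=1/\rho_i$, so $\rho_i$ is a function of $\sigma_i$. Next let $*$ lead to the transition distribution from a given state $x_i$. Then (4) becomes

$$g_i(x_i,\cdot)/d_i=\max\{0,\ \rho_i(R_i(x_i)-b)\}.$$

Thus $g_i/d_i$ depends on $e$ only through $\sigma_i$ when $M=1$. By rescaling the rewards, the same is true for every $M>0$.

The stopping rule which defines $W_i$ remains optimal for the one-project problem when $M$ slightly exceeds $1$. So $h=-\partial g_i/\partial M$, and we may write $h=\theta(x_i,\sigma_i)d_i$. By (6) and (8),

$$(I-W_i)d_S=\theta\,d_{S+i}\qquad(i\notin S). \tag{9}$$

Now let $*$ lead with certainty to $x_i$, and take $r$ large. Then $W_id_S(*,\cdot)=B_i[W_id_S(x_i,\cdot)]$. Using (9) at both $*$ and $x_i$, we obtain

$$B_i[\theta(x_i,\cdot)\,d_{S+i}]=(\theta(*,\cdot)-1)\,d_{S+i}.$$

This has the form (5) for $f=\theta(x_i,\cdot)$, with a multiplier independent of $S$. It remains to show that such functions $f$, taken over all finite projects, span the functions of $\sigma_i$.

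The break-even functions form a convex set, since we may mix starting distributions on a disjoint union of projects. They separate the finitely many classes, so a generic convex combination $b$ takes a different value on each. For that $b$, the function $\theta(*,\cdot)=1\{r>b\}h_0/d_i$ acquires one class at a time as $r$ increases. Its successive differences are positive multiples of the indicators of the classes, as required.

Finally, the case $S=\{i\}$ of (5) gives $\Gamma_if=B_i[fd_i]/d_i$. So $\Gamma_i$ is well defined, linear and non-negative. ■

## 4. VERIFICATION, AND THE FORM OF THE MAXIMAL RETURN

Now assume (C1)–(C3), and allow arbitrary projects. Successive approximation in (4), using (5) with $S=\{i\}$, shows that $g_i=d_i\psi_i(x_i,\sigma_i,m)$ at retirement reward $m$, where

$$\psi_i=\max(0,\ \rho_iR_i-m+\Gamma_iE_i\psi_i). \tag{10}$$

Put $\theta_i=-\partial\psi_i/\partial m=(1-\partial\phi_i/\partial m)/d_i$, with $\theta_i=0$ for a closed project. This is non-negative and bounded. Differentiation of (10), justified by the uniform Lipschitz bound, gives

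$$\theta_i=\begin{cases}1+\Gamma_iE_i\theta_i,&m<M_i,\\ 0,&m\ge M_i.\end{cases} \tag{11}$$

For disjoint sets $J,T$ of projects define, with $d_\emptyset=1$,

$$U_{J,T}=\sum_{S\subseteq J}(-1)^{|S|}\,d_{S\cup T}\prod_{j\in S}\theta_j .$$

If $k\notin J\cup T$, then

$$U_{J+k,T}=U_{J,T}-\theta_kU_{J,T+k}. \tag{12}$$

By (6), the factors $\theta_j$ with $j\in J$ may be taken outside $\Delta_k$ and $B_k$. Conditions (C2) and (C3) therefore give

$$\Delta_kU_{J,T}=U_{J,T+k},\qquad B_k[f(\sigma_k)U_{J,T+k}]=(\Gamma_kf)\,U_{J,T+k}.$$

Combining these with (12), we have at states where $k$ is open

$$(I-B_kE_k)U_{J+k,T}=(1-\theta_k+\Gamma_kE_k\theta_k)\,U_{J,T+k}. \tag{13}$$

*Lemma 5.* We have $U_{J,T}\ge0$ if $|T|\le2$, and $U_{J,T}\le d_T$ if $|T|\le1$.

*Proof.* The first assertion holds for $J=\emptyset$. Suppose it true for $J$, and put $u=U_{J+k,T}$. At states with $M_k\le m$ we have $u=U_{J,T}\ge0$. At all other states $k$ is open, and $u=B_kE_ku$ by (11) and (13). Hence $\inf u\ge\min(0,\beta\inf u)$. Since $u$ is bounded, $u\ge0$.

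The second assertion follows from the first by repeated use of (12). ■

*Theorem 1.* A finite environment is indexable if and only if it satisfies (C1)–(C3). In that case, for any $K$ at least as large as $M$ and all values of the $\rho_iR_i$,

$$F(x,e,M)=K-\int_M^K\sum_S(-1)^{|S|}\,d_S(e)\prod_{i\in S}\theta_i(x_i,\sigma_i(e),m)\,dm. \tag{14}$$

*Proof.* Necessity is given by Lemmas 3 and 4.

For sufficiency, denote the right-hand side of (14) by $\hat F$. By Lemma 5 the integrand is at most one, and it equals one when $m\ge\max_jM_j$. Thus $\hat F\ge M$, with equality whenever the index rule retires.

Let $i$ be open, let $J$ consist of all the other projects, and write $V=U_{J,\{i\}}$. Put

$$\delta(m)=\psi_i-(\rho_iR_i-m+\Gamma_iE_i\psi_i).$$

Then $\delta\ge0$, $\delta(K)=K-\rho_iR_i$, and $\delta'=1-\theta_i+\Gamma_iE_i\theta_i\ge0$. Both $\delta$ and $\delta'$ vanish for $m<M_i$. By (13) with $T=\emptyset$,

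$$\hat F-L_i\hat F=d_i\,\delta(K)-\int_M^KV\delta'\,dm=d_i\,\delta(M)+\int_M^K(d_i-V)\,\delta'\,dm. \tag{15}$$

Lemma 5 shows that this is non-negative.

Suppose now that $M_i=\max_jM_j>M$. Then $\delta(M)=0$. For $m<M_i$ we have $\delta'=0$, while for $m\ge M_i$ every $\theta_j$ vanishes and $V=d_i$. So (15) is zero.

Thus $\hat F$ is a bounded solution of (3), and every action of the index rule attains the maximum. It follows that $F=\hat F$ and that the rule is optimal (Blackwell, 1965). ■

Differentiation of (14) gives (2). If $\Omega$ is a single point and $B_i=\beta$, then $d_S=(1-\beta)^{|S|}$ and we recover (1). Whittle's version with a separate horizon for each project is the case in which $\sigma_i$ counts the engagements remaining to project $i$.

At any given state, the whole effect of the interaction on the formula can be expressed by one set function.

*Theorem 2.* In an indexable environment,

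$$\frac{\partial F}{\partial M}=\sum_SQ_e(S)\prod_{i\in S}(1-z_i)\prod_{i\notin S}z_i. \tag{16}$$

Here $Q_e(S)$ is the expected discount factor incurred by working on the projects of $S$, in any order, until all are closed. For an open project, $z_i\in[0,1]$ is determined by

$$\partial\phi_i/\partial M=z_i+(1-z_i)Q_e(\{i\}),$$

and for a closed project $z_i=1$.

The function $Q_e$ is non-negative, non-increasing and supermodular, with $Q_e(\emptyset)=1$. Every set function with these properties occurs in some indexable environment.

*Proof.* Let $\bar\theta_i=\sum_{t\ge0}\Gamma_i^t1$. The series converges, since $d_i\Gamma_i^t1=B_i^t1-B_i^{t+1}1$. Iteration of (11) gives $0\le\theta_i\le\bar\theta_i$. Put $z_i=1-\theta_i/\bar\theta_i$ for open $i$, and

$$Q_e(S)=\sum_{T\subseteq S}(-1)^{|T|}d_T\prod_{i\in T}\bar\theta_i.$$

The integrand of (14) is affine in each $\theta_i$, so interpolation between $\theta_i=0$ and $\theta_i=\bar\theta_i$ gives (16). The stated equation for $z_i$ follows from $Q_e(\{i\})=1-d_i\bar\theta_i$.

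Now give the projects of $S$ zero reward, and discard the rest. For $i\in S$ we have $\theta_i=\bar\theta_i$ when $m<0$, and the index is zero while $i$ is open. With $M=-1$, every order of work on $S$ therefore follows the index rule, and (14) gives $F=-Q_e(S)$. This proves the interpretation of $Q_e$.

For these projects, and distinct $i,j\notin S$, we have $Q_e(S)=U_{S,\emptyset}$ and

$$Q_e(S)-Q_e(S+i)=\bar\theta_iU_{S,\{i\}},$$

$$Q_e(S)-Q_e(S+i)-Q_e(S+j)+Q_e(S+i+j)=\bar\theta_i\bar\theta_jU_{S,\{i,j\}}.$$

All three quantities are non-negative by Lemma 5.

Conversely, let $Q$ have the stated properties. Take as states the sets $T$ with $Q(T)>0$, and let $i$ be open when $Q(T+i)<Q(T)$. At such states put $w_i=d_i$ and

$$B_i(T,T)=\tfrac12,\qquad B_i(T,T+i)=\frac{Q(T+i)}{2Q(T)},$$

omitting the second entry if it is zero.

By monotonicity and supermodularity, the equality $Q(T+i)=Q(T)$ persists when $T$ is enlarged. So closed projects stay closed, and the functions $f_S(T)=Q(T\cup S)/Q(T)$ satisfy $B_if_S=\frac12(f_S+f_{S+i})$ at every state.

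On the span of these functions, which contains $f_\emptyset=1$, the $B_i$ commute and $B_i\Delta_i=\frac12\Delta_i$. Supermodularity gives $d_{\{i,j\}}\ge0$. Hence (C1)–(C3) hold, with $\sigma_i$ constant and $\Gamma_i=\frac12$. At $e=\emptyset$ we obtain

$$Q_e(S)=\Big[\prod_{i\in S}(I-2\Delta_i)1\Big](\emptyset)=f_S(\emptyset)=Q(S).\qquad■$$

In other words, $1-Q_e$ is the rank function of a polymatroid. Whittle's product is the case in which every non-empty set has rank one.

## 5. PROJECTS WHICH CLOSE ONE ANOTHER

In a *closure environment* the state is just the set $A$ of open projects, and $\Omega$ is a family of such sets. For $i\in A$ we have $w_i=1$ and $B_i(A,A')=\beta P_i(A,A')$, where $P_i(A,\cdot)$ is a probability distribution on the states contained in $A$. We now regard the $P_i$ as given and let $\beta$ vary in $(0,1)$.

*Theorem 3.* For a closure environment the following are equivalent.

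(a) It is indexable for infinitely many $\beta$.

(b) It is indexable for all $\beta$.

(c) The matrices $B_i$ commute for all $\beta$.

(d) There are numbers $p(A,A')$, defined for $A'\subsetneq A$, with the following three properties.

  (i) For $i\in A$ and $A'\subsetneq A$, the probability $P_i(A,A')$ is $p(A,A')$ if $i\notin A'$, and zero otherwise.

  (ii) The hazard $q_i(A)=1-P_i(A,A)$ satisfies $q_i(A')=q_i(A)$ whenever $i\in A'$ and $p(A,A')>0$.

  (iii) For $A''\subsetneq A$, the quantity

$$\sum_{A''\subsetneq A'\subseteq A\setminus\{i\}}p(A,A')\,p(A',A'')-q_i(A)\,p(A,A'')$$

  is the same for all $i\in A\setminus A''$.

When these hold, $(1-\beta)M_i$ is the ordinary Gittins index of project $i$, in reward per step, at discount factor $\gamma_i=\beta(1-q_i)$. In (16) we have $z_i=E\gamma_i^{\tau_i}$, where $\tau_i$ is the number of steps the chain $x_i$ needs to bring that index to $(1-\beta)M$ or below.

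*Proof.* Assume (a). We have $d_S(A)=0$ unless $S\subseteq A$. With a fixed order of factors, $d_A(A)$ is a polynomial in $\beta$ which equals one at $\beta=0$. So for infinitely many of the indexable $\beta$, the functions $d_S$ with $S\in\Omega$ form a basis, by triangularity.

By (C2) and (C3), $\Delta_id_S$ is $d_{S+i}$ if $i\notin S$, and $(1-\Gamma_i1)d_S$ if $i\in S$. With (6), this shows that $\Delta_i\Delta_jd_S=\Delta_j\Delta_id_S$. The commutators thus vanish for infinitely many $\beta$. Their entries are polynomials in $\beta$, so (c) follows.

We next compare (c) and (d). Row $A$ of $B_iB_j-B_jB_i$ vanishes unless $i,j\in A$. In that case

$$B_iB_j(A,A'')=\beta P_i(A,A'')1\{j\notin A''\}+\beta^2\sum_{A'\ni j}P_i(A,A')P_j(A',A'').$$

Symmetry in $i,j$ of the coefficient of $\beta$ is equivalent to (i). Given (i), there are three cases for the coefficient of $\beta^2$.

If $A''$ contains both projects, the coefficient is symmetric. If it contains $i$ but not $j$, the two orders give $(1-q_i(A))p(A,A'')$ and $p(A,A'')(1-q_i(A''))$, whose equality is (ii). If it contains neither, the coefficient is

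$$(1-q_i(A))\,p(A,A'')+\sum_{A'\ni j,\ A'\not\ni i}p(A,A')\,p(A',A'').$$

This differs from the quantity in (iii) by terms symmetric in $i$ and $j$. Hence (c) and (d) are equivalent.

Finally assume (c) and (d), and take $\sigma_i=q_i$. Then (C1) follows from (i) and (ii). Condition (C2) follows from commutativity and the inequality $B_jd_i\le d_i$, which holds because $d_i=(1-\beta)1_{O_i}$ and closed projects stay closed.

By (i), $B_iu=\gamma_iu$ for every $u$ which vanishes off $O_i$. This gives (C3), with $\Gamma_i$ acting as multiplication by $\gamma_i$. So (b) holds, and with it (a). The last assertions are read from (10) and (11). ■

As an application, consider common shocks in the manner of Marshall and Olkin (1967), but triggered by work. Give each non-empty set $G$ of projects a weight $\pi_G\ge0$, with $q_i=\sum_{G\ni i}\pi_G\le1$. When $i$ is engaged, at most one shock occurs. For each $G\ni i$, with probability $\pi_G$ the shock closes all open members of $G$. Take $\Omega$ to consist of all sets of projects, and let $a_i(S)$ be the total weight of the sets which contain $i$ and meet $S$.

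*Corollary.* This environment is indexable for all $\beta$ if and only if $a_i(S)=a_j(S)$ whenever some set of positive weight contains $i$ and $j$ and is disjoint from $S$.

*Proof.* Test commutativity on the basis $f_S(A)=1\{S\subseteq A\}$. If $i\in S$, both $f_S$ and $B_jf_S$ vanish off $O_i$. On such functions $B_i$ is multiplication by $\gamma_i$, so the commutator is zero. The same applies if $j\in S$.

If $i,j\notin S$, only states $A\supseteq S+i+j$ matter. Let $y$ be the total weight of the sets which contain $i,j$ and miss $S$. At these states

$$B_iB_jf_S=\beta y+\beta^2(1-a_i(S)-y)(1-a_j(S)).$$

The commutator is therefore $\beta^2y\,(a_j(S)-a_i(S))$. ■

Thus the members of any possible shock must present the same danger to the projects outside it. This holds if any two sets of positive weight are nested or disjoint, whatever their weights. It also holds if $\pi_G$ depends only on $|G|$. It fails if the only shocks are $\{1,2\}$ and $\{2,3\}$, but holds if all three pairs have the same weight.

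## 6. MATROIDS AND THE TUTTE POLYNOMIAL

Let $\mathcal I$ be a family of sets of projects which contains the singletons and is closed under taking subsets. Suppose that each engagement of project $i$ terminates it with probability $q_i\in(0,1]$, and that the set $T$ of terminated projects must remain in $\mathcal I$. The environment is then $T$, and $i$ is open when $i\notin T$ and $T+i\in\mathcal I$. We take $w_i=1$ and a fixed discount factor $\beta\in(0,1)$ per step.

*Theorem 4.* This environment is indexable if and only if $\mathcal I$ is the family of independent sets of a matroid, and $q_i=q_j$ whenever $i$ and $j$ lie on a common circuit.

If $\mathcal I$ is such a family, with rank function $\mathrm{rk}$, and all $q_i$ equal $q$, then at $T=\emptyset$

$$\frac{\partial F}{\partial M}=\sum_S\eta^{\mathrm{rk}(S)}\prod_{i\in S}(1-z_i)\prod_{i\notin S}z_i,\qquad \eta=\frac{\beta q}{1-\gamma}, \tag{17}$$

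where $\gamma=\beta(1-q)$ and $z_i=E\gamma^{\tau_i}$, as in Theorem 3.

*Proof.* Call two open projects *rivals* at $T$ if $T+i+j\notin\mathcal I$.

Suppose the environment indexable. By (C2), a product of distinct $B_i$ applied to $1$ is independent of order. For rivals $B_iB_j1=\beta^2+\beta(1-\beta)q_i$, so $q_i=q_j$.

Suppose that $j$ were a rival of both $i$ and $k$, while $i$ and $k$ were not rivals. The three hazards would have a common value $q$, and

$$B_jB_iB_k1=\beta q+\beta^3(1-q),\qquad B_iB_kB_j1=\beta^2-\beta^2(1-\beta)(1-q)^2.$$

These differ by $\beta q(1-\beta)(1-\beta+\beta q)>0$, a contradiction.

Hence, whenever $T+j$ and $T+i+k$ lie in $\mathcal I$, with $i,j,k$ distinct and outside $T$, so does $T+j+i$ or $T+j+k$. For a family closed under subsets, this case of the augmentation axiom implies the full axiom (Schrijver, 2003, Theorem 39.1). So we have a matroid. Two members of a circuit are rivals when $T$ is the rest of that circuit, so their hazards agree.

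Conversely, in a matroid the open projects are those outside the span of $T$, and this span determines the future. We thus have a closure environment.

Rivals lie on a common circuit, so have the same hazard, and termination of either produces the same span. Two open projects which are not rivals are both engaged in either order, and the resulting span has the same distribution. In both cases $B_iB_j=B_jB_i$, and Theorem 3 applies.

To close all the projects of $S$ by working on them takes exactly $\mathrm{rk}(S)$ terminations. With equal hazards the waiting times are independent and geometric, each with expected discount factor $\eta$. So $Q(S)=\eta^{\mathrm{rk}(S)}$, and (16) becomes (17). ■

Expression (17) is, up to a change of variables, the multivariate Tutte polynomial (Sokal, 2005). For a simple case take $q<1$ and $M=0$, and let every project be a single shot with reward $1-\beta$. Then $z_i=\gamma$ for $0\le m<1$. If the matroid has rank $n$ and Tutte polynomial $\mathrm{Tut}$, integration gives

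$$F=1-(\beta q)^n\gamma^{N-n}\,\mathrm{Tut}(1/q,\,1/\gamma).$$

Any order of work is optimal here. Whittle's observation that the retirement time is unaffected by order becomes, in this case, the analogue of Tutte's (1954) observation that his polynomial is unaffected by the numbering of the edges.

The evaluation of the Tutte polynomial of a graph is #P-hard at every fixed rational point $(u,v)$ with $u,v>1$ and $(u-1)(v-1)\ne1$ (Jaeger, Vertigan and Welsh, 1990). At our point $(u-1)(v-1)=1/\eta>1$. So, for fixed rational $\beta,q\in(0,1)$, the exact calculation of $F$ for graphic matroids is #P-hard, although the optimal policy requires only one-project calculations.

The necessity assertions of this paper depend on the requirement that one index serve for every $M$. Consider a matroid of rank one with unequal hazards. For each fixed $M$ this is a bandit with a different discount factor for each project, and so has an optimal priority rule (see Gittins, Glazebrook and Weber, 2011), but the priorities vary with $M$. We have not classified the environments with that weaker property.
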